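\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Structured conditioning of the whole spectrum]{Structured conditioning of the whole spectrum of a real Hamiltonian matrix with simple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real Hamiltonian structure lowers the condition number of one simple eigenvalue by a factor of at most two. We show that no constant bound holds when the first-order errors of all the eigenvalues are measured together in the Euclidean norm. For real Hamiltonian matrices of order $2n$ with simple eigenvalues, and perturbations measured in the Frobenius norm, the squared ratio of the unstructured to the structured condition number is at most $(1+\sqrt{1+8n})/2$. This is the exact supremum for infinitely many $n$, and the supremum of the ratio is asymptotic to $(2n)^{1/4}$. For errors measured in $\ell^q$, $2\le q<\infty$, the supremum has order $n^{1/(2q)}$ with the Frobenius norm and $n^{1/(q+2)}$ with the spectral norm.
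\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:1}

The accuracy that an eigensolver can gain from having a structured backward error is measured, to first order, by the ratio of the unstructured to the structured condition number. For Hamiltonian matrices this ratio is known to be small. Butt\`a and Noschese \cite{BN12} express the Frobenius-norm condition numbers $\kappa_{\mc H_{\bb C}}(\lambda)$ and $\kappa_{\mc H}(\lambda)$ of a simple eigenvalue, under complex and real Hamiltonian perturbations, through projections of a worst-case unstructured perturbation. For a real Hamiltonian matrix their formulae, like the bounds in \cite{KKT06}, imply
\begin{equation}
\label{one}
\frac{\kappa(\lambda)}2\le\frac{\kappa_{\mc H_{\bb C}}(\lambda)}{\sqrt2}\le\kappa_{\mc H}(\lambda)\le\kappa(\lambda)\;,
\end{equation}
where $\kappa(\lambda)$ is the unstructured condition number. The analysis of multiple eigenvalues can be found in \cite{KPM09}, and an application of the projected perturbations to pseudospectra in \cite{NR16}.

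These results treat one eigenvalue at a time, each with its own worst-case perturbation. An eigensolver, however, commits a single backward error, which moves all the eigenvalues. We ask how much of \eqref{one} remains true for the vector of all the displacements, measured in the Euclidean norm as in the Hoffman--Wielandt theorem. Let $K(Q)$ and $K_{\mc H}(Q)$ be the resulting condition numbers of the spectrum of $Q$, under arbitrary and under real Hamiltonian perturbations of unit Frobenius norm. Let $R(n)$ be the supremum of $K(Q)/K_{\mc H}(Q)$ over the real Hamiltonian matrices of order $2n$ with simple eigenvalues. From \eqref{one} one only gets $1\le R(n)\le2\sqrt{2n}$. We prove that
\begin{equation}
\label{main}
R(n)^2\le\frac{1+\sqrt{1+8n}}2\;,
\end{equation}
with equality for $n=2^{k-1}(2^k+1)=3,10,36,136,\dots$, and that $R(n)\sim(2n)^{1/4}$ as $n\to\infty$.

Thus \eqref{one} has no dimension-free extension to the spectrum. Neither does the projection rule extend: in our examples every real worst-case perturbation is skew-Hamiltonian, so its projection onto the Hamiltonian matrices is zero. Ill-conditioned eigenvalues are not needed for this. A ratio of order $n^{1/4}$ occurs for matrices whose eigenvalues all have condition number $2$.

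The problem amounts to comparing the norms of one linear map on symmetric and on skew-symmetric matrices. Such splittings are used for invariant subspaces in \cite{BK06}. For Lyapunov operators the comparison goes back to \cite{BN87}, and the conjecture that the norm is always attained at a symmetric matrix was recently disproved in \cite{KV26}. We know of no earlier comparison for the derivative of a Hamiltonian spectrum. Our extremal matrices are built from the complete sets of mutually unbiased bases of \cite{WF89,CCKS97}, and the nearly extremal ones from the approximately unbiased bases of \cite{KRSW05}.

Section \ref{sec:2} contains the proof of \eqref{main}, and Section \ref{sec:3} the matrices showing that it is sharp. In Section \ref{sec:4} we find the order of the largest ratio for the $\ell^q$ norms with $2\le q<\infty$, which lie between our setting and that of \eqref{one}. An example of order six is written out in Section \ref{sec:5}, and Section \ref{sec:6} summarizes the results.

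\section{Structured conditioning of the spectrum}
\label{sec:2}

Let $J=\left(\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right)$. We write $\mc H$, $\mc W$ and $\mc H_{\bb C}$ for the spaces of real Hamiltonian, real skew-Hamiltonian and complex Hamiltonian matrices. They consist of the matrices $E$ such that $JE$ is real symmetric, real skew-symmetric and Hermitian, respectively. The Euclidean norm of a vector is $|x|$, its $\ell^q$ norm is $|x|_q$, and the spectral norm of a matrix is $\|A\|_2$. For matrices we set $\langle A,B\rangle=\Tr(A^*B)$.

Let $Q\in\mc H$ have simple eigenvalues, with spectral projectors $P_\lambda$. The derivative at $\varepsilon=0$ of the eigenvalue of $Q+\varepsilon E$ issuing from $\lambda$ is $\Tr(P_\lambda E)$. We collect these derivatives in the vector $LE=(\Tr(P_\lambda E))_\lambda\in\bb C^{2n}$ and define
\[
K(Q)=\max_{E\in\bb C^{2n\times2n},\ \|E\|_F=1}|LE|\;,\qquad K_{\mc S}(Q)=\max_{E\in\mc S,\ \|E\|_F=1}|LE|\;,
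\]
for $\mc S=\mc H,\mc W,\mc H_{\bb C}$. The matrix $O=LL^*$, with entries $O_{\lambda\mu}=\Tr(P_\lambda P_\mu^*)$, is the overlap matrix of \cite{CM98}. Its diagonal entries are the numbers $\kappa(\lambda)^2$.

The characteristic polynomial of $Q$ is even, so the eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_n$, all nonzero. We call a vector $c=(c_\lambda)$ \emph{odd} if $c_{-\lambda}=-c_\lambda$, and \emph{even} if $c_{-\lambda}=c_\lambda$. Let $Qx_j=\lambda_jx_j$ and $Qw_j=-\lambda_jw_j$. The symmetry of $JQ$ gives $w_j^TJQ=\lambda_jw_j^TJ$. We may therefore assume that $w_j^TJx_j=1$, and then $P_{\lambda_j}=x_jw_j^TJ$ and $P_{-\lambda_j}=-w_jx_j^TJ$. If $JE=S+\Omega$ with $S^T=S$ and $\Omega^T=-\Omega$, it follows that
\begin{equation}
\label{split}
(LE)_{\pm\lambda_j}=\pm\,w_j^TSx_j+w_j^T\Omega x_j\;.
\end{equation}

\begin{proposition}
\label{prop:split}
Let $Q\in\mc H$ have simple eigenvalues. Then:

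\noindent 1) $K_{\mc H}(Q)^2$ is the maximum of $2\sum_j|w_j^TSx_j|^2$ over the complex symmetric matrices $S$ with $\|S\|_F=1$;

\noindent 2) $K(Q)^2$ and $K_{\mc H}(Q)^2$ are the maxima of $c^*Oc$ over all unit vectors and over the odd unit vectors, respectively;

\noindent 3) $K(Q)=\max\{K_{\mc H}(Q),K_{\mc W}(Q)\}$, and if $K(Q)>K_{\mc H}(Q)$ then every real matrix attaining $K(Q)$ belongs to $\mc W$.
\end{proposition}

\begin{proof}
For real $E$ we have $(LE)_{\bar\lambda}=\overline{(LE)_\lambda}$. Hence $(LE_1)^*(LE_2)$ is real for real $E_1,E_2$, and
\begin{equation}
\label{reim}
|L(E_1+\rmi E_2)|^2=|LE_1|^2+|LE_2|^2\;,\qquad\|E_1+\rmi E_2\|_F^2=\|E_1\|_F^2+\|E_2\|_F^2\;.
\end{equation}
So the norms of $L$ on $\mc H$ and on $\mc W$ equal its norms on their complex spans. These two spans are orthogonal complements. By \eqref{split}, $L$ maps the first into the odd vectors and the second into the even vectors, which are orthogonal complements too. Thus $L$ is the orthogonal direct sum of its two restrictions, and the three claims follow.
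\end{proof}

We shall use two elementary facts. First, for any vectors $x,w$ and any Hermitian $D\succeq0$, the matrix $g=\frac12(xw^T+wx^T)$ satisfies
\begin{equation}
\label{sym}
2\langle g,DgD^T\rangle=(x^*Dx)(w^*Dw)+|x^*Dw|^2\ge(x^*Dx)(w^*Dw)\;.
\end{equation}
Taking $D=I$ and $S=\bar g/\|g\|_F$, we see in particular that $K_{\mc H}(Q)\ge|x_j||w_j|\ge1$.

Second, let $\Omega$ be complex skew-symmetric, with singular value decomposition $\sum_as_au_av_a^*$. Since $\Omega^*\Omega=\overline{\Omega\Omega^*}$,
\begin{equation}
\label{svd}
D:=(\Omega^*\Omega)^{1/2}=\sum_as_av_av_a^*=\sum_as_a\bar u_au_a^T\;.
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{cs}
|w^T\Omega x|^2\le(x^*Dx)(w^*Dw)\;.
\end{equation}

\begin{theorem}
\label{teo:upper}
Every real Hamiltonian matrix $Q$ of order $2n$ with simple eigenvalues satisfies
\[
K(Q)^2\le\mu_n\,K_{\mc H}(Q)^2\;,\qquad\mu_n:=\frac{1+\sqrt{1+8n}}2\;.
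\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:split} it is enough to bound $|LE|$ when $\Omega=JE$ is skew-symmetric and $\|\Omega\|_F=1$. Let $D$ be as in \eqref{svd}, so that $s=(s_1,\dots,s_{2n})^T$ is a unit vector, and put $g_j=\frac12(x_jw_j^T+w_jx_j^T)$. On the Hilbert space of complex symmetric matrices consider the positive semidefinite operators
\[
\mc D(S)=DSD^T\;,\qquad\mc G(S)=\sum_{j=1}^n\langle g_j,S\rangle\,g_j\;.
\]
The eigenvalues of $\mc D$ are the products $s_as_b$, $a\le b$, with eigenvectors $v_av_b^T+v_bv_a^T$. The operator $\mc G$ has rank at most $n$. Since $|\langle g_j,S\rangle|=|w_j^T\bar Sx_j|$, its norm is $K_{\mc H}(Q)^2/2$.

Let $\mc E$ be a set of $n$ pairs $a\le b$ giving the $n$ largest eigenvalues of $\mc D$. By \eqref{split}, \eqref{cs}, \eqref{sym} and Ky Fan's maximum principle,
\[
\begin{split}
|LE|^2&=2\sum_j|w_j^T\Omega x_j|^2\le4\sum_j\langle g_j,\mc Dg_j\rangle=4\Tr(\mc D\mc G)\\
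&\le2K_{\mc H}(Q)^2\sum_{(a,b)\in\mc E}s_as_b=K_{\mc H}(Q)^2\,s^TBs\;,
\end{split}
\]
where $B=\sum_{(a,b)\in\mc E}(e_ae_b^T+e_be_a^T)$ and the $e_a$ are the coordinate vectors.

It remains to bound the largest eigenvalue $\mu$ of $B$. This is a version with loops of Stanley's bound for graphs with a given number of edges \cite{S87}. The entries of $B$ are nonnegative and add up to $2n$. They are at most $1$ off the diagonal and at most $2$ on it. Hence the vector $\delta=B\mathbf 1$ of row sums satisfies
\[
(B\delta)_a\le\sum_b\delta_b+\delta_a=2n+\delta_a\;,
\]
that is, $(B^2-B)\mathbf 1\le2n\mathbf 1$ entrywise. Taking the scalar product with a nonnegative eigenvector for $\mu$, we obtain $\mu^2-\mu\le2n$. Therefore $s^TBs\le\mu\le\mu_n$.
\end{proof}

\begin{remark}
The same proof applies to any set of $2m$ simple eigenvalues which is closed under negation and conjugation. The constant is then $\mu_m$, whatever the order of $Q$.
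\end{remark}

\begin{remark}
\label{rem:equal}
There are two cases in which structure has no effect. First, $K_{\mc H_{\bb C}}(Q)=K(Q)$ always. Indeed, every matrix is $E_1+\rmi E_2$ with $E_1,E_2\in\mc H_{\bb C}$, and \eqref{reim} holds for this decomposition as well, because $(LE)_{-\bar\lambda}=-\overline{(LE)_\lambda}$ for $E\in\mc H_{\bb C}$.

Second, $K_{\mc H}(Q)=K(Q)$ if all the eigenvalues are purely imaginary. In that case $w_j$ is a multiple of $\bar x_j$. For real $\Omega$ the matrix $D$ is real symmetric with $\|D\|_F=\|\Omega\|_F$, and \eqref{cs} reads $|w_j^T\Omega x_j|\le|w_j^TDx_j|$. So the conclusion of \cite{BN12} on the imaginary axis does carry over to the spectrum.
\end{remark}

\section{Extremal real Hamiltonian matrices}
\label{sec:3}

\begin{theorem}
\label{teo:exact}
Let $d=2^k$ with $k\ge1$, let $n=d(d+1)/2$, and let $\kappa>1$. There is a real Hamiltonian matrix $Q$ of order $2n$, whose eigenvalues are simple and all have unstructured condition number $\kappa$, such that
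\[
K_{\mc H}(Q)=\kappa\;,\qquad K(Q)^2>\kappa^2+d(\kappa-1)^2\;.
\]
Every real perturbation attaining $K(Q)$ is skew-Hamiltonian. Moreover, $R(n)^2=d+1=\mu_n$.
\end{theorem}

\begin{theorem}
\label{teo:asym}
As $n\to\infty$ through all the integers, $R(n)=(1+o(1))(2n)^{1/4}$.
\end{theorem}

Both theorems rest on one construction. Let $r\ge3$ and let $\mc B_b$, $b\in\bb Z_r$, be orthonormal bases of $\bb C^d$. We call this family \emph{admissible} if there are antiunitary maps $\sC,\sT$ of $\bb C^d$ such that
\begin{equation}
\label{adm}
\sC^2=I\;,\quad\sT^2=-I\;,\quad\sC\sT=\sT\sC\;,\quad\sC\mc B_b=\mc B_{-b}\;,\quad\sT\mc B_b=\mc B_b\;.
\end{equation}
Here bases are compared up to order and unimodular factors. We list all the $rd$ basis vectors as $f_j$, and write $b_j$ for the label of the basis from which $f_j$ is taken. Let $\omega=\rme^{2\pi\rmi/r}$.

\begin{proposition}
\label{prop:build}
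Given an admissible family and $t>1$, put
\[
\alpha=t^2-1\;,\qquad\beta=t^{-2}-1\;,\qquad\kappa=1+\frac{\alpha+\beta}r\;.
\]
There is a real Hamiltonian matrix $Q_t$ of order $rd$, with simple eigenvalues indexed by the $f_j$, which has the following properties.

\noindent 1) Every eigenvalue has unstructured condition number $\kappa$.

\noindent 2) $K(Q_t)^2\ge2\kappa-1+\alpha^2/r$.

\noindent 3) Every odd vector $c$ has sum zero on each basis, and
\begin{equation}
\label{form}
c^*Oc=(2\kappa-1)|c|^2+\frac{\alpha^2\|Y_{-1}\|_F^2+2\alpha\beta\|Y_0\|_F^2+\beta^2\|Y_1\|_F^2}{r^2}\;,
\end{equation}
where $Y_l=\sum_jc_j\omega^{lb_j}f_jf_j^*$.
\end{proposition}

\begin{proof}
\emph{The symplectic structure.} On the space of functions $F\colon\bb Z_r\to\bb C^d$ define
\[
(\widehat\sC F)(b)=\sC F(-b)\;,\qquad(\widehat\sT F)(b)=\omega^b\,\sT F(b)\;.
\]
These are commuting antiunitary maps with $\widehat\sC^2=I$ and $\widehat\sT^2=-I$. The vectors fixed by $\widehat\sC$ form a real Euclidean space of dimension $rd=:2n$, on which $\widehat\sT$ is an orthogonal map with square $-I$. Hence there are orthonormal coordinates in which $\widehat\sC z=\bar z$ and $\widehat\sT z=J\bar z$. In these coordinates a matrix $Q$ is real Hamiltonian exactly when $\widehat\sC Q=Q\widehat\sC$ and $\widehat\sT Q\widehat\sT^{-1}=-Q^*$.

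\emph{A normal matrix.} Let $z_j$ be the function equal to $f_j$ at $b_j$ and to zero elsewhere. The $z_j$ form an orthonormal basis. By \eqref{adm}, $\widehat\sC$ and $\widehat\sT$ permute them up to unimodular factors, and so induce commuting involutions $j\mapsto\bar\jmath$ and $j\mapsto j'$. We have $b_{j'}=b_j$. Also $j'\ne j$, since $J\bar z$ is orthogonal to $z$.

Choose distinct numbers $\lambda_j$ with $\lambda_{\bar\jmath}=\bar\lambda_j$ and $\lambda_{j'}=-\lambda_j$. To do so, assign a real pair to each orbit on which $\bar\jmath=j$, an imaginary pair to each orbit on which $\bar\jmath=j'$, and a quadruple off the axes to each orbit with four elements. Then $Q_1=\sum_j\lambda_jz_jz_j^*$ is real Hamiltonian. As $b_{j'}=b_j$, odd vectors have sum zero on each basis.

\emph{A symplectic scaling.} Define isometries $U,V$ by $(Uv)(b)=v/\sqrt r$ and $(Vv)(b)=\omega^bv/\sqrt r$, for $v\in\bb C^d$. Their ranges are orthogonal. The map $\widehat\sC$ preserves each range and $\widehat\sT$ exchanges them. Therefore
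\[
\Sigma=I+(t-1)UU^*+(t^{-1}-1)VV^*
\]
is real symmetric and $J\Sigma J^{-1}=\Sigma^{-1}$, so $\Sigma$ is symplectic. We take $Q_t=\Sigma Q_1\Sigma^{-1}\in\mc H$, whose spectral projectors are $P_j=\Sigma z_jz_j^*\Sigma^{-1}$.

\emph{The overlap matrix.} We have $O_{jk}=(z_j^*\Sigma^{-2}z_k)(z_k^*\Sigma^2z_j)$, where
\[
\Sigma^2=I+\alpha UU^*+\beta VV^*\;,\qquad\Sigma^{-2}=I+\beta UU^*+\alpha VV^*\;.
\]
Since $U^*z_j=f_j/\sqrt r$ and $V^*z_j=\omega^{-b_j}f_j/\sqrt r$, we find
\begin{equation}
\label{overlap}
O_{jk}=(2\kappa-1)\delta_{jk}+\frac{|f_j^*f_k|^2}{r^2}\left(\alpha^2\omega^{b_j-b_k}+2\alpha\beta+\beta^2\omega^{b_k-b_j}\right).
\end{equation}
This gives $O_{jj}=2\kappa-1+(\kappa-1)^2=\kappa^2$, and it gives \eqref{form}. Finally, the numbers $|f_j^*f_k|^2$ add up to $1$ when $f_k$ runs through one basis. As $r\ge3$, it follows that $(\omega^{b_j})_j$ is an eigenvector of $O$ with eigenvalue $2\kappa-1+\alpha^2/r$.
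\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:exact}]
We recall the mutually unbiased bases of \cite{WF89,CCKS97} in a form which shows that they are admissible. Let $\bb F$ be the field with $d$ elements and $\tr\colon\bb F\to\bb F_2$ its trace. Identify $\bb C^d$ with the functions on $\bb F$. For $a\in\bb F$ let $\Phi_a$ be the set of unimodular functions such that
\begin{equation}
\label{cocycle}
\varphi(x+y)=\varphi(x)\varphi(y)(-1)^{\tr(axy)}\qquad(x,y\in\bb F)\;.
\end{equation}
This set is not empty. If $M$ is the symmetric $0$--$1$ matrix of the form $\tr(axy)$ in a basis of $\bb F$ over $\bb F_2$, then $x^TMx$ modulo $4$ depends only on $x$ modulo $2$, and $\rmi^{x^TMx}$ satisfies \eqref{cocycle}. Thus $\Phi_a$ is a coset of the character group $\Phi_0$, and $d^{-1/2}\Phi_a$ is an orthonormal basis. Moreover, $\overline{\Phi_a}=\Phi_a$ and $\Phi_a\Phi_{a'}=\Phi_{a+a'}$. For $\varphi\in\Phi_a$ with $a\ne0$,
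\[
\Big|\sum_x\varphi(x)\Big|^2=\sum_{x,y}\varphi(x+y)\overline{\varphi(y)}=\sum_x\varphi(x)\sum_y(-1)^{\tr(axy)}=d\;.
\]
Adding the coordinate basis, we obtain $r=d+1$ bases with $|f_j^*f_k|^2=1/d$ whenever $f_j$ and $f_k$ come from different bases.

Fix $\gamma\in\Phi_1$, a character $\epsilon\in\Phi_0$ with $\epsilon(1)=-1$, and a number $\theta$ with $\theta^2=\gamma(1)$. Define
\[
(\sC f)(x)=\gamma(x)\overline{f(x)}\;,\qquad(\sT f)(x)=\theta\,\epsilon(x)\overline{f(x+1)}\;.
\]
Then $\sC^2=I$ and $\sT^2=-I$. Since $\tr(x^2+x)=0$, \eqref{cocycle} gives $\gamma(x)\gamma(x+1)=\gamma(1)=\theta^2$. Hence $\bar\theta\gamma(x)=\theta\,\overline{\gamma(x+1)}$, which says that $\sC\sT=\sT\sC$.

Both maps preserve the coordinate basis. By \eqref{cocycle} with $y=1$, $\sT$ preserves each $\Phi_a$ up to unimodular factors, while $\sC$ exchanges $\Phi_a$ and $\Phi_{a+1}$. Give the label $0$ to the coordinate basis, and the labels $\pm b$, $1\le b\le d/2$, to the $d/2$ pairs $\{\Phi_a,\Phi_{a+1}\}$. The family is now admissible.

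Apply Proposition \ref{prop:build}, with $t>1$ chosen so that $1+(t-t^{-1})^2/r$ is the prescribed number $\kappa$. Let $c$ be odd. The coefficients of each $Y_l$ have sum zero on every basis, so the terms of $\|Y_l\|_F^2$ involving two different bases add up to zero. Thus $\|Y_l\|_F=|c|$, and \eqref{form} becomes $c^*Oc=\kappa^2|c|^2$. This proves that $K_{\mc H}(Q_t)=\kappa$. On the other hand, $\alpha>\alpha+\beta=r(\kappa-1)$, so
\[
K(Q_t)^2>2\kappa-1+r(\kappa-1)^2=\kappa^2+d(\kappa-1)^2\;.
\]
The claim on the worst-case perturbations follows from Proposition \ref{prop:split}. Letting $\kappa\to\infty$ we get $R(n)^2\ge d+1$. As $1+8n=(2d+1)^2$, this is the upper bound of Theorem \ref{teo:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:asym}]
Let $p\equiv3\pmod4$ be a prime, $r=p$ and $d=p-1$. Identify $\bb C^d$ with the functions on $\bb F_p^\times$. Following \cite{KRSW05}, let $\mc B_b$ consist of the functions $d^{-1/2}\omega^{bx}\chi(x)$, where $\chi$ runs through the multiplicative characters. Let $\sC$ be complex conjugation, and let $(\sT f)(x)=\epsilon(x)\overline{f(-x)}$, where $\epsilon$ is the Legendre symbol. Since $\epsilon$ is a real character with $\epsilon(-1)=-1$, conditions \eqref{adm} hold.

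For the basis vector $f$ given by $b$ and $\chi$, and for any matrix $Y$,
\[
f^*Yf=\frac1d\sum_{x,y}Y_{xy}\,\omega^{b(y-x)}\chi(y/x)\;.
\]
The map $(x,y)\mapsto(y-x,y/x)$ sends the diagonal to $(0,1)$. Off the diagonal it is injective and omits that value. Parseval's identity on $\bb F_p\times\bb F_p^\times$ therefore yields
\[
\sum_j|f_j^*Yf_j|^2=\frac pd\Big(|\Tr Y|^2+\sum_{x\ne y}|Y_{xy}|^2\Big)\;.
\]
If $c$ is odd, then $\Tr Y_l=0$, and so
\[
\|Y_l\|_F^2\le\sum_j|c_j|\,|f_j^*Y_lf_j|\le\sqrt{p/d}\;|c|\,\|Y_l\|_F\;.
\]
Since $\alpha\beta<0$, Proposition \ref{prop:build} gives
\[
K_{\mc H}(Q_t)^2\le2\kappa-1+\frac{\alpha^2+\beta^2}{pd}\;,\qquad K(Q_t)^2\ge\frac{\alpha^2}p\;.
\]
As $t\to\infty$ we have $\alpha^2\sim t^4$, $\kappa=O(t^2)$ and $\beta=O(1)$. Hence $R(p(p-1)/2)^2\ge p-1$.

Next, $R(n)$ is nondecreasing. Indeed, adjoining to $Q$ a block $\diag(\tau,-\tau)$ in a new pair of conjugate coordinates, with $\tau>0$ outside the spectrum, adds an identity block to $O$. This changes neither condition number, both being at least $1$. By the prime number theorem for arithmetic progressions, the largest prime $p\equiv3\pmod4$ with $p(p-1)\le2n$ is $(1+o(1))\sqrt{2n}$. This proves the lower estimate, and the upper one is Theorem \ref{teo:upper}.
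\end{proof}

\begin{remark}
A complete set of mutually unbiased bases preserved by $\sT$ amounts to a decomposition of a symplectic Lie algebra into orthogonal Cartan subalgebras. Such decompositions are known to exist when $d$ is a power of two \cite{KT94}. The second map $\sC$ and the phases $\omega^b$ are what allow us to obtain a real matrix without increasing its order, as equality in \eqref{main} requires.
\end{remark}

\begin{remark}
The gap persists if only one eigenvalue of each pair $\pm\lambda_j$ is wanted. By \eqref{split}, the structured condition number is then $K_{\mc H}(Q)/\sqrt2$, and the unstructured one is at least $K(Q)/\sqrt2$. Formula \eqref{split} also shows how to recover the structured first-order bound after an unstructured computation: replace each computed pair by plus and minus its half-difference.
\end{remark}

\section{Structured conditioning in other norms}
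\label{sec:4}

Let $\|\cdot\|$ be a unitarily invariant norm and let $2\le q<\infty$. We define
\[
R_q(n,\|\cdot\|)=\sup_Q\frac{\max\{|LE|_q\colon E\in\bb C^{2n\times2n},\ \|E\|=1\}}{\max\{|LE|_q\colon E\in\mc H,\ \|E\|=1\}}\;,
\]
where $Q$ runs through the real Hamiltonian matrices of order $2n$ with simple eigenvalues. For the Frobenius norm and $q=\infty$, the same quantity is at most $2$ by \eqref{one}. Below, $C$ denotes absolute constants and $c_q,C_q$ denote positive constants depending only on $q$. Their values may change from line to line.

\begin{theorem}
\label{teo:norms}
For $2\le q<\infty$ and $n\ge1$,
\begin{align}
c_q\,n^{1/(2q)}&\le R_q(n,\|\cdot\|_F)\le C\,n^{1/(2q)}\;,\label{frob}\\
c_q\,n^{1/(q+2)}&\le R_q(n,\|\cdot\|_2)\le C\,n^{1/(q+2)}\;.\label{spec}
\end{align}
The upper bound in \eqref{spec} holds for every unitarily invariant norm.
\end{theorem}

The upper bounds use the following estimate.

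\begin{proposition}
\label{prop:gauss}
Let $a_j,b_j$ be vectors in a subspace of dimension $k$. Suppose that $|(b_j^TSa_j)_j|_q\le M\|S\|_2$ for all complex symmetric $S$. Then $|(|a_j||b_j|)_j|_q\le C\sqrt k\,M$.
\end{proposition}

\begin{proof}
After a unitary change of coordinates, which acts on $S$ by congruence, we may assume that the subspace is $\bb C^k$. Let $S=G+G^T$, where the $k\times k$ matrix $G$ has independent standard complex Gaussian entries. Then $b_j^TSa_j$ is a centered complex Gaussian variable with variance $\|a_jb_j^T+b_ja_j^T\|_F^2\ge2|a_j|^2|b_j|^2$. So $|a_j||b_j|\le C\,\bb E|b_j^TSa_j|$. The claim follows from the convexity of the $\ell^q$ norm and the standard bound $\bb E\|G\|_2\le C\sqrt k$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{teo:norms}]
Put $F(X)=(w_j^TXx_j)_{j=1}^n$. Let $M$ be the maximum of $|F(S)|_q$ over the complex symmetric $S$ with $\|S\|\le1$. Splitting $S$ into its real and imaginary parts, we see that the structured condition number is at least $2^{1/q}M/2$. By \eqref{split}, it suffices to show that $|F(\Omega)|_q/M$ satisfies the stated bounds for every skew-symmetric $\Omega$ with $\|\Omega\|=1$.

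Let $D$ be as in \eqref{svd}. For any $A\succeq0$, Horn's inequalities for the singular values of a product give $\|(A^{1/2})^TSA^{1/2}\|\le\|S\|_2\|A\|$. Consequently, for symmetric $S$,
\begin{equation}
\label{weight}
\big|\big((A^{1/2}w_j)^TS(A^{1/2}x_j)\big)_j\big|_q\le M\|S\|_2\qquad\text{if }A\succeq0,\ \|A\|\le1\;.
\end{equation}

\emph{The Frobenius norm.} Let $k\ge1$ be an integer, and let $A$ be the part of the sum \eqref{svd} with $s_a>k^{-1/2}$. Its rank is at most $k$. Splitting the singular value decomposition of $\Omega$ in the same way, we get
\[
|w_j^T\Omega x_j|\le|A^{1/2}x_j||A^{1/2}w_j|+k^{-1/2}|x_j||w_j|\;.
\]
By \eqref{sym} with $D=I$, $|x_j||w_j|\le\sqrt2M$. Hence \eqref{weight} and Proposition \ref{prop:gauss} give
\[
|F(\Omega)|_q\le CM\big(\sqrt k+n^{1/q}k^{-1/2}\big)\;.
\]
The choice $k=\lceil n^{1/q}\rceil$ proves the upper bound in \eqref{frob}.

\emph{An arbitrary unitarily invariant norm.} Let $\Omega_0$ be the skew-symmetric part of $\sum_{s_a>0}u_av_a^*$. Then $\|\Omega_0\|_2\le1$ and, by \eqref{svd}, $\Omega=(D^{1/2})^T\Omega_0D^{1/2}$. With $a_j=D^{1/2}x_j$ and $b_j=D^{1/2}w_j$, we have $F(\Omega)=(b_j^T\Omega_0a_j)_j$. By \eqref{weight}, the map
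\[
\Psi(X)=\big(\tfrac12b_j^T(X+X^T)a_j\big)_j
\]
has norm at most $M$ from the spectral norm to $\ell^q$. If $\Psi=0$, all the products $|a_j||b_j|$ vanish and $F(\Omega)=0$. Otherwise we rescale the $a_j$ so that $\Psi$ has norm one. We must then show that $|(b_j^T\Omega_0a_j)_j|_q\le Cn^{1/(q+2)}$.

We first vary a norming unitary matrix, an idea used by Haagerup \cite{H85} for the noncommutative Grothendieck inequality. The extreme points of the spectral unit ball are unitary, so $|\Psi(W)|_q=1$ for some unitary $W$. Let $\psi$ be a functional of norm one on $\ell^q$ with $\psi(\Psi(W))=1$. The functional $X\mapsto\psi(\Psi(WX))$ has norm one and value one at $I$. It therefore equals $\Tr(\rho X)$ for some $\rho\succeq0$ with trace one.

Let $B$ be a Hermitian contraction and $B'=(I-B^2)^{1/2}$. The matrices $B'\pm\rmi B$ are unitary. For $q\ge2$ and complex $\xi,\eta$ we have $|\xi|^q+|\eta|^q\le\frac12(|\xi+\eta|^q+|\xi-\eta|^q)$. Applying this to each coordinate, we get
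\[
|\Psi(WB')|_q^q+|\Psi(WB)|_q^q\le1\;.
\]
Moreover, $|\Psi(WB')|_q\ge\Tr(\rho B')\ge1-\Tr(\rho B^2)\ge0$. By Bernoulli's inequality,
\begin{equation}
\label{state}
|\Psi(WB)|_q^q\le q\Tr(\rho B^2)\;.
\end{equation}

Let $k\ge1$ be an integer, and let $\mc V_0$ be spanned by the eigenvectors of $\rho$ with eigenvalues larger than $1/k$. Then $\dim\mc V_0\le k$. If $u,v$ are unit vectors orthogonal to $\mc V_0$, write $uv^*=B_1+\rmi B_2$ with $B_1,B_2$ Hermitian. Since $B_1^2+B_2^2=\frac12(uu^*+vv^*)$, \eqref{state} gives
\begin{equation}
\label{tail}
|\Psi(Wuv^*)|_q\le2(q/k)^{1/q}\le3k^{-1/q}\;.
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\mc V_0+\overline{W\mc V_0}$, which has dimension at most $2k$. Put $a_j'=\Pi a_j$ and $a_j''=a_j-a_j'$, and similarly for $b_j$. As $(b_j')^TSa_j'=\Psi(\Pi^TS\Pi)_j$ for symmetric $S$, Proposition \ref{prop:gauss} gives
\begin{equation}
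\label{head}
|(|a_j'||b_j'|)_j|_q\le C\sqrt k\;.
\end{equation}
If $a_j''$ and $b_j''$ are nonzero, then $u=W^*\overline{b_j''}/|b_j''|$ and $v=a_j''/|a_j''|$ are orthogonal to $\mc V_0$, and
\[
\Psi(Wuv^*)_j=\frac{|a_j''|^2|b_j''|^2+|(a_j'')^*b_j''|^2}{2|a_j''||b_j''|}\;.
\]
Hence \eqref{tail} shows that, for every $j$,
\begin{equation}
\label{tail2}
|a_j''||b_j''|\le6k^{-1/q}\;.
\end{equation}

It remains to control the mixed terms. Put $\xi_j=(b_j'')^T\Omega_0a_j'$ and $\eta_j=(a_j'')^T\Omega_0b_j'$. Their contribution to $b_j^T\Omega_0a_j$ is $\xi_j-\eta_j$. On the other hand, $\xi_j+\eta_j=2\Psi(Z)_j$ for the contraction $Z=(I-\Pi)^T\Omega_0\Pi$. Since
\[
|\xi_j-\eta_j|\le|\xi_j+\eta_j|+2\sqrt{|\xi_j\eta_j|}\le|\xi_j+\eta_j|+|a_j'||b_j'|+|a_j''||b_j''|\;,
\]
we obtain
\[
|b_j^T\Omega_0a_j|\le2|\Psi(Z)_j|+2|a_j'||b_j'|+2|a_j''||b_j''|\;.
\]
By \eqref{head} and \eqref{tail2}, the $\ell^q$ norm of the left-hand side is at most $2+C\sqrt k+12(n/k)^{1/q}$. We conclude by taking $k=\lceil n^{2/(q+2)}\rceil$.
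\end{proof}

For the lower bounds we need a more flexible construction than that of Section \ref{sec:3}, and we can afford to lose a constant factor in the order of the matrix.

\begin{proposition}
\label{prop:embed}
Let $\|\cdot\|$ be the Frobenius or the spectral norm. Let $d$ be even, let $J_0$ be the matrix $J$ of order $d$, and let $u_1,\dots,u_m\in\bb C^d$ be unit vectors. Suppose that $\Gamma>0$ and
\[
|(u_j^*J_0^TSu_j)_j|_q\le\Gamma\|S\|\qquad\text{for all real symmetric }S\;.
\]
Then $R_q(n,\|\cdot\|)\ge m^{1/q}/(\Gamma\|J_0\|)$ for every $n\ge4m$.
\end{proposition}

\begin{proof}
Take a normal matrix $Q_0\in\mc H$ with simple eigenvalues, of which $2m$ lie in the open first quadrant; one of the form $\diag(N,-N^T)$ will do. Let $z_1,\dots,z_{2m}$ be unit eigenvectors for these. Then $z_j'=J\bar z_j$ is an eigenvector for the opposite eigenvalue, and $(z_j')^TJz_j=1$. Put $v_j=J_0\bar u_j$. Define a real $d\times2n$ matrix $A$ by
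\[
Az_j=Az_{j+m}=u_j\;,\qquad Az_j'=-Az_{j+m}'=v_j\qquad(1\le j\le m)\;,
\]
by the conjugate relations, and by $A=0$ on the remaining eigenvectors. Summing over an orthonormal eigenbasis gives $AJA^T=\sum_z(AJ\bar z)(Az)^T=0$, because the terms with indices $j$ and $j+m$ cancel.

Let $A=WB$ be the polar decomposition. Here $W$ is a real partial isometry, $B=W^TA\succeq0$ and $WW^TA=A$. We have $BJB=0$, so $B$ and $B'=J^TBJ$ have orthogonal ranges. For $t>0$ the real symmetric matrix
\[
\Sigma_t=(I+tB)(I+tB')^{-1}=tB+(I+tB')^{-1}
\]
satisfies $J^T\Sigma_tJ=\Sigma_t^{-1}$, and is therefore symplectic. The matrix $\Sigma_tQ_0\Sigma_t^{-1}\in\mc H$ has the eigenvectors $x_j=\Sigma_tz_j$ and $w_j=\Sigma_tz_j'$, with $w_j^TJx_j=1$. As $t\to\infty$, uniformly for bounded $X$,
\[
t^{-2}w_j^TXx_j\longrightarrow v_j^T(WXW^T)u_j\qquad(1\le j\le m)\;,
\]
and the limit for the index $j+m$ is the opposite number. The limit is zero for the eigenvalues outside the $2m$ quadruples. Thus, if $X=JE$ is real and either symmetric or skew-symmetric,
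\[
t^{-2}|LE|_q\longrightarrow8^{1/q}\,\big|\big(v_j^TWXW^Tu_j\big)_{j\le m}\big|_q\;.
\]
For symmetric $X$ this is at most $8^{1/q}\Gamma\|X\|$. For $X=W^TJ_0W$ it equals $(8m)^{1/q}$, since $WW^T$ fixes $u_j$ and $v_j$, and $v_j^TJ_0u_j=1$. This last matrix has norm at most $\|J_0\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{teo:norms}]
The ratios are at least $1$, so we may assume $n\ge4$. Let $m=\lfloor n/4\rfloor$. Let $u_1,\dots,u_m$ be independent and uniformly distributed on the unit sphere of $\bb C^d$, with $d$ to be chosen. For real symmetric $S$ put $Z_j(S)=u_j^*J_0^TSu_j$. These variables have mean $\Tr(J_0^TS)/d=0$.

\emph{The spectral norm.} Let $d$ be the least even positive integer with $d^{1+q/2}\ge m$. Fix $S$ with $\|S\|_2\le1$. Then $|Z_j|\le1$, and $Z_j$ is a $2$-Lipschitz function of $u_j$. By L\'evy's concentration inequality on the sphere, $\bb P(|Z_j|>s)\le C\rme^{-2cds^2}$ with an absolute constant $c>0$. Since $|Z_j|^q\le|Z_j|^2$,
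\[
\bb E\,\rme^{cd|Z_j|^q}\le1+cd\,\bb E\big(|Z_j|^q\rme^{cd|Z_j|^2}\big)\le1+C_qd^{1-q/2}\;.
\]
By independence and Markov's inequality, for $h>0$,
\[
\bb P\Big(\sum_j|Z_j|^q>hd\Big)\le\exp\big(C_qmd^{1-q/2}-chd^2\big)\le\exp\big((C_q-ch)d^2\big)\;.
\]
The spectral unit ball of the real symmetric matrices has a $\frac12$-net with at most $5^{d^2}$ points. Take $h$ large, depending only on $q$. Then, with positive probability, $\sum_j|Z_j|^q\le hd$ at every point of the net. So Proposition \ref{prop:embed} applies with $\Gamma=2(hd)^{1/q}$, and gives
\[
R_q(n,\|\cdot\|_2)\ge c_q(m/d)^{1/q}\ge c_qn^{1/(q+2)}\;.
\]

\emph{The Frobenius norm.} For $q=2$ the bound follows from Theorem \ref{teo:asym}. For $q>2$ we use the following result \cite[Theorem 1.2]{V11}. Let $y_1,\dots,y_m$ be independent random vectors in $\bb R^N$. Suppose that $|y_j|\le A_1\sqrt N$ almost surely, and that $\bb E|y_j^Ts|^{4q}\le A_2^{4q}$ for all unit vectors $s$. Then, with probability at least $3/4$,
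\[
\max_{|s|=1}|(y_j^Ts)_j|_q\le A_3\big(\sqrt N+m^{1/q}\big)\;,
\]
where $A_3$ depends only on $A_1$, $A_2$ and $q$.

Let $d$ be the least even positive integer with $d^q\ge m$. We work in the Euclidean space of real symmetric matrices, of dimension $N=d(d+1)/2$. We take for $y_j$ the vector representing the functional $S\mapsto d\,\Re Z_j(S)$, and then the one representing $S\mapsto d\,\Im Z_j(S)$. In both cases $|y_j|\le d\le\sqrt{2N}$.

To check the moments, write $u_j=g/|g|$ with $g$ a standard complex Gaussian vector. Then $|g|$ is independent of $u_j$, and $\bb E|g|^{8q}\ge d^{4q}$. Hence
\[
\bb E|dZ_j(S)|^{4q}\le\bb E|g^*J_0^TSg|^{4q}\le C_q\|S\|_F^{4q}\;.
\]
In the last step we used the equivalence of the moments of a quadratic polynomial in Gaussian variables, and the identity $\bb E|g^*Xg|^2=\|X\|_F^2$ for $\Tr X=0$.

It follows that, with probability at least $1/2$, the hypothesis of Proposition \ref{prop:embed} holds with $\Gamma=C_q(\sqrt N+m^{1/q})/d\le C_q$. As $\|J_0\|_F=\sqrt d$, we conclude that
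\[
R_q(n,\|\cdot\|_F)\ge c_qm^{1/q}d^{-1/2}\ge c_qn^{1/(2q)}\;.\qedhere
\]
\end{proof}

\section{A numerical example}
\label{sec:5}

\noindent{\bf Example 5.1.} Take $d=2$ and $r=3$, with $\sC v=\bar v$ and $\sT v=J_0\bar v$. The eigenbases of the normal matrices
\[
N_0=\begin{pmatrix}3&0\\0&-3\end{pmatrix},\qquad N_{\pm1}=\begin{pmatrix}0&\mp3\rmi\\3&0\end{pmatrix}
\]
are mutually unbiased and admissible. In Proposition \ref{prop:build} we may take $(Q_1F)(b)=N_bF(b)$. After a Fourier transform on $\bb Z_3$ and a permutation of the coordinates, $J$ takes its standard form, $\Sigma=\diag(t,t^{-1},1,t^{-1},t,1)$, and
\[
Q_1=\begin{pmatrix}
1&1&1&\sqrt3&0&-\sqrt3\\
1&1&1&0&-\sqrt3&\sqrt3\\
1&1&1&-\sqrt3&\sqrt3&0\\
-1&2&-1&-1&-1&-1\\
2&-1&-1&-1&-1&-1\\
-1&-1&2&-1&-1&-1
\end{pmatrix}.
\]
The eigenvalues of $Q_t=\Sigma Q_1\Sigma^{-1}$ are $\pm3$ and $3(\pm1\pm\rmi)/\sqrt2$. By \eqref{overlap}, $O$ acts on the odd vectors as $\kappa^2I$. On the even vectors its eigenvalues are $2\kappa-1+\nu/3$, with $\nu=\alpha^2,\,2\alpha\beta,\,\beta^2$. Hence, for $t>1$,
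\[
\kappa(\lambda)=K_{\mc H}(Q_t)=\frac{t^2+1+t^{-2}}3\;,\qquad K(Q_t)=\sqrt{\frac{t^4+2t^{-2}}3}\;.
\]
Table \ref{tab1} lists some values of these expressions. The ratio tends to $R(3)=\sqrt3\approx1.7321$.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|c|c|c}
$t$&$K_{\mc H}(Q_t)$&$K(Q_t)$&$K(Q_t)/K_{\mc H}(Q_t)$\\
\hline
$2$&$1.75$&$2.3452$&$1.3401$\\
$5$&$8.68$&$14.4347$&$1.6630$\\
$10$&$33.67$&$57.7351$&$1.7147$
\end{tabular}
\end{center}
\caption{Example 5.1. Condition numbers of the spectrum.}\label{tab1}
\end{table}

Up to normalization, a worst-case perturbation is the skew-Hamiltonian matrix
\[
E=\begin{pmatrix}G&0\\0&G^T\end{pmatrix},\qquad G=\begin{pmatrix}0&0&t^{-1}\\t^2&0&0\\0&t^{-1}&0\end{pmatrix}.
\]
Its Hamiltonian projection vanishes for every $t>1$, so the projection rule fails arbitrarily close to the normal matrix $Q_1$.

\section{Conclusions}
\label{sec:6}

For a real Hamiltonian matrix of order $2n$ with simple eigenvalues, we have determined how far the comparison of condition numbers in \cite{BN12} extends from one eigenvalue to the whole spectrum. With the Frobenius and Euclidean norms, structure has no effect if complex Hamiltonian perturbations are allowed, or if the spectrum is purely imaginary. Real Hamiltonian structure can otherwise lower the condition number by a factor asymptotic to $(2n)^{1/4}$, and by no more. The bound \eqref{main} is exact for $n=2^{k-1}(2^k+1)$; we have not determined the exact value of $R(n)$ for every $n$. With the Frobenius or the spectral norm, the largest gain remains a positive power of $n$ for each $\ell^q$ norm with $2\le q<\infty$.

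\end{document}
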